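# A simpler approximation scheme for Economic Lot-Sizing in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Economic Lot-Sizing (**ELS**) over a finite continuous horizon, with non-negative integrable demand and holding cost rates and a continuous setup cost, scaled to be at least 1. Telha and Van Vyve proved that, given two exact oracles, a solution of cost at most $(1+\epsilon)\mathbf{OPT}$ can be found with $O(\epsilon^{-2}\sigma^2\log^2(2\mathbf{OPT}))$ oracle calls, where $\sigma$ is their measure of instance size. We give a short, self-contained proof of this theorem. The algorithm is a single dynamic program, and one inequality yields both its approximation guarantee and its number of states. It needs only the first of the two oracles, and for $0<\epsilon\le 1$ it makes $O(\epsilon^{-2}\sigma\log^2(2\mathbf{OPT}))$ calls, which is linear rather than quadratic in $\sigma$.

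## 1 Introduction

Lot-sizing models weigh the fixed cost of an order against the cost of carrying stock. The Economic Order Quantity model [Harris (1913)] does so in continuous time with constant data, and the model of Wagner and Whitin (1958) does so in discrete time with varying data. We consider continuous time together with varying data.

An instance consists of integrable functions $d,h:[0,T]\to[0,\infty)$, the *demand* and *holding cost* rates, and a continuous *setup cost* $K:[0,T]\to[K_{\min},K_{\max}]$. The lower bound $K_{\min}>0$ is given, and we scale costs so that $K_{\min}=1$. Serving the demand of $[s,x)$ by an order at time $s$ incurs the holding cost

$$H(s,x)=\int_s^x h(t)\int_t^x d(u)\,du\,dt .$$

A *solution* is a sequence $0=s_1<\dots<s_n<s_{n+1}=T$. It places setups at $s_1,\dots,s_n$, has *windows* $[s_i,s_{i+1})$, and costs $\sum_{i=1}^n\big(K(s_i)+H(s_i,s_{i+1})\big)$. The optimal cost is denoted by **OPT**. We put $M=\min\{K_{\max},\mathbf{OPT}\}$ and take logarithms in base 2.

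For constant setup cost, a 2-approximation follows from cost balancing [Massonnet (2013); Massonnet, Gayon and Rapine (2014)]. Telha and Van Vyve (2014) treated the general case in an oracle model and introduced the size parameter $\sigma$ recalled in Section 2. Their main result (Theorems 5.1 and 5.2 there) is a $(1+\epsilon)$-approximation that uses $O(\epsilon^{-1}\sigma\log 2K_{\max})$ grid points and $O(\epsilon^{-2}\sigma^2\log^2 2K_{\max})$ oracle calls. Their abstract states the latter bound with **OPT** in place of $K_{\max}$.

Their proof, the only one we know of, has two stages. First, a greedy algorithm builds a constant-factor solution, whose setups are sorted into four types and counted by a case analysis. This solution then steers the step lengths of a dynamic program, and two more lemmas count the steps. We replace all of this by a rounding rule that does not depend on the instance: *when a window is added, the accumulated cost is rounded up to a multiple of a power of two, scaled by $\epsilon$ and comparable to the cost of that window.* No preliminary solution, classification of setups or search for step lengths is needed.

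Several ingredients come from earlier work. From Telha and Van Vyve we take the recursion for the furthest time reachable within a budget, the idea of matching its precision to the setup cost, and the charging of holding costs to $\sigma$. Discarding dominated states goes back to Nemhauser and Ullmann (1969), and rounding the objective of a dynamic program to Ibarra and Kim (1975); see van Hoesel and Wagelmans (2001) for lot-sizing. Ferragina, Nitto and Venturini (2009) keep logarithmically many transitions per state in a discrete partitioning problem. Keeping about $1/\epsilon$ nearby multiples of each power of two is familiar from the "waves" of Gibbons and Tirthapura (2002). Our contribution is the observation that this alignment, applied to accumulated costs, by itself bounds the number of undominated states in terms of $\sigma$.

**Summary.** Section 2 fixes the oracle and the size parameter. Section 3 contains the algorithm and the whole proof. For $0<\epsilon\le1$, the algorithm finds a $(1+\epsilon)$-approximation with $O(\epsilon^{-1}\sigma\log 2M)$ grid points and $O(\epsilon^{-2}\sigma\log(2M)\log(2\mathbf{OPT}))$ calls to one exact oracle. This implies both forms of the bound of Telha and Van Vyve. Section 4 lists open questions.

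## 2 Preliminaries

### 2.1 The oracle

As in Telha and Van Vyve (2014), complexity is measured in oracle calls, and each setup after the first is charged to the window that it closes. For $s\le x$, define

$$\ell(s,x)=\begin{cases}H(s,x)+K(x)&\text{if }x<T,\\ H(s,T)&\text{if }x=T.\end{cases}$$

A solution then costs $K(0)+\sum_{i=1}^n\ell(s_i,s_{i+1})$.

**Oracle.** Given $s\in[0,T)$ and $c>0$, return $S(s,c)$, the largest $x\in[s,T]$ with $\ell(s,x)\le c$. If there is no such $x$, return $s$.

This is their Oracle 1, with answers beyond the horizon truncated to $T$. The maximum is attained because $\ell(s,\cdot)$ is continuous except for a downward jump at $T$. We do not use their Oracle 2, which finds the next time at which the setup cost halves.

### 2.2 Size of an instance

The size of a solution is

$$\sum_{i=1}^n\left(1+\frac{H(s_i,s_{i+1})}{\mu_i}\right),\qquad\text{where }\mu_i=\min_{s_i\le t\le s_{i+1}}K(t),$$

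and $\sigma\ge1$ is the infimum of the sizes of all solutions. The algorithm does not need to know $\sigma$, $K_{\max}$ or **OPT**.

### 2.3 Notation and a property of holding costs

The quantity $H(s,x)$ is the integral of the non-negative function $h(t)d(u)$ over the triangle $s\le t\le u\le x$. Hence, for subintervals $[a_j,b_j]$ of $[s,x]$ with disjoint interiors,

$$\sum_j H(a_j,b_j)\le H(s,x).\tag{1}$$

In particular, $\ell(s,x)$ is non-increasing in $s$.

For $w\ge0$, let $\langle w\rangle$ be the smallest of the numbers $1,2,4,\dots$ that is at least $w$. Then $\langle w\rangle\le\max\{1,2w\}$, and $\langle v\rangle$ divides $\langle w\rangle$ whenever $v\le w$.

## 3 The approximation scheme

Fix $0<\epsilon\le1$ and put $\delta=\epsilon/4$. For costs $b<c$, write

$$b\to c\qquad\text{if $c$ is an integer multiple of }\delta\langle c-b\rangle .$$

**Algorithm 1.** Keep a list of *grid points* $(c,T_c)$, each a cost and a time, starting with $(0,0)$. Perform the following round for $c=\delta,2\delta,3\delta,\dots$, and stop as soon as the time $T$ is listed.

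> Call $S(T_b,c-b)$ for every grid point $(b,T_b)$ with $b\to c$. If some answer exceeds all listed times, let $T_c$ be the largest answer and append $(c,T_c)$. Its *parent* is a grid point that produced this answer.

The algorithm stops, because $0\to\delta2^k$ for every integer $k\ge0$, and $S(0,\delta 2^k)=T$ once $\delta 2^k\ge H(0,T)$. Let $(C,T)$ be the last grid point. Costs and times strictly increase along the list, and a grid point $(c,T_c)$ with parent $(b,T_b)$ satisfies

$$\ell(T_b,T_c)\le c-b.\tag{2}$$

The output is the sequence of times on the chain of parents from $(0,0)$ to $(C,T)$. By (2), it is a solution of cost at most $K(0)+C$.

For $x\in[0,T]$, let $F(x)$ be the cost of the first grid point whose time is at least $x$. Thus $F(T_c)=c$ for every grid point. The analysis rests on the following inequality.

**Lemma 3.1.** *If $0\le s<x\le T$ and $\ell(s,x)\le w$, then $F(x)-F(s)\le w+\epsilon\max\{1,w\}$.*

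*Proof.* Let $b=F(s)$, so that $T_b\ge s$. If $T_b\ge x$, then $F(x)\le b$ and we are done. Otherwise $\ell(T_b,x)\le\ell(s,x)\le w$. Put $q=\langle2w\rangle\le4\max\{1,w\}$, and let $c$ be the first multiple of $\delta q$ strictly above $b+w$. Then

$$w<c-b\le w+\delta q\le q,$$

so $\langle c-b\rangle$ divides $q$, and hence $b\to c$. Either the algorithm reaches $T$ before round $c$, or in that round it receives the answer $S(T_b,c-b)\ge x$. In both cases $F(x)\le c\le b+w+\epsilon\max\{1,w\}$. □

Summing the inequality along a solution gives the approximation guarantee.

**Theorem 3.1.** *Algorithm 1 returns a solution of cost at most $K(0)+C\le(1+\epsilon)\mathbf{OPT}$.*

*Proof.* Take any solution, and put $w_i=\ell(s_i,s_{i+1})$ and $W=\sum_{i=1}^n w_i$. For $i<n$ we have $w_i\ge K(s_{i+1})\ge1$. Lemma 3.1 therefore gives

$$C=\sum_{i=1}^n\big(F(s_{i+1})-F(s_i)\big)\le(1+\epsilon)W+\epsilon.\tag{3}$$

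Since $K(0)\ge1$, we obtain $K(0)+C\le(1+\epsilon)(K(0)+W)$. □

The same inequality, read in the contrapositive, limits the number of grid points. The *class* of a grid point with $0<T_c<T$ is $\langle K(T_c)\rangle$.

**Lemma 3.2.** *Each class contains at most $17\sigma/\epsilon$ grid points.*

*Proof.* Fix a class $q$. If $(c,T_c)$ has class $q$ and parent $(b,T_b)$, then $K(T_c)\le c-b$ by (2), so $q$ divides $\langle c-b\rangle$. As $b\to c$, the cost $c$ is a multiple of $\delta q$. Hence the costs in class $q$ are at least $\delta q$ apart.

Put $p=\lfloor4/\delta\rfloor+1\le17/\epsilon$. Take any solution, and suppose that its window $[s_i,s_{i+1})$ contains $r\ge1$ grid points of class $q$, at times $t_0<\dots<t_{r-1}$. Note that $\mu_i\le K(t_0)\le q$. Whenever $j+p<r$, we have

$$F(t_{j+p})-F(t_j)\ge p\,\delta q>4q .$$

Lemma 3.1 with $w=2q$ then forces $\ell(t_j,t_{j+p})>2q$. Since $K(t_{j+p})\le q$, it follows that

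$$H(t_j,t_{j+p})>q\ge\mu_i .$$

Applying (1) to the $\lceil r/p\rceil-1$ intervals $[t_0,t_p],[t_p,t_{2p}],\dots$ gives $(r/p-1)\mu_i\le H(s_i,s_{i+1})$, that is,

$$r\le p\left(1+\frac{H(s_i,s_{i+1})}{\mu_i}\right).$$

Summing over the windows, the class has at most $p$ times as many points as the size of the solution. The solution was arbitrary, so it has at most $p\sigma$ points. □

It remains to count the classes, and the calls made from each grid point.

**Theorem 3.2.** *Algorithm 1 lists $O(\epsilon^{-1}\sigma\log2M)$ grid points and makes $O(\epsilon^{-2}\sigma\log(2M)\log(2\mathbf{OPT}))$ oracle calls. In particular, it makes $O(\epsilon^{-2}\sigma^2\log^2 2M)$ calls.*

*Proof.* Theorem 3.1 gives $C\le2\mathbf{OPT}$. By (2), a grid point with $0<T_c<T$ has $K(T_c)\le\min\{K_{\max},C\}\le2M$. So there are at most $3+\log M$ classes. Only the first and last grid points have no class, and Lemma 3.2 gives the first bound.

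A grid point $(b,T_b)$ causes one call for each $c\le C$ with $b\to c$. The number $q=\langle c-b\rangle\le\langle C\rangle$ takes at most $3+\log\mathbf{OPT}$ values. For each of them, $c$ is one of at most $\lceil1/\delta\rceil$ multiples of $\delta q$ in $(b,b+q]$. Each grid point thus causes $O(\epsilon^{-1}\log2\mathbf{OPT})$ calls, which gives the second bound.

Finally, the cost of any solution is at most $K_{\max}$ times its size, so $\mathbf{OPT}\le\sigma K_{\max}$. As $\sigma\ge1$, this gives $\mathbf{OPT}\le\sigma M$. Hence $\log2\mathbf{OPT}\le\log\sigma+\log2M\le2\sigma\log2M$. □

Since $M\le K_{\max}$ and $M\le\mathbf{OPT}$, Theorems 3.1 and 3.2 contain the main result of Telha and Van Vyve in both of its forms. We close with two remarks that the proof does not need.

**The first setup.** Telha and Van Vyve carry out their analysis with the constant $K(0)$ removed from the objective. The results above also hold under that convention. Let $W^*=\mathbf{OPT}-K(0)$. If $H(0,T)\le1$, a single window is optimal, and one oracle call detects this. Otherwise $W^*\ge1$, so (3) gives $C\le(1+2\epsilon)W^*$, and it suffices to halve $\epsilon$. The proof of Theorem 3.2 then applies with $W^*$ in place of **OPT**.

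**Work between oracle calls.** Rounds without a call can be skipped. The values $c$ with $b\to c$ are the multiples of $\delta$ in $(b,b+1]$ and, for $q=2,4,\dots$, the multiples of $\delta q$ in $(b+q/2,b+q]$. Each of these ranges contains such a multiple, so the values can be generated in increasing order with $O(1)$ arithmetic and rounding operations each. If a heap stores the next value for every grid point, the overhead is $O(\log N)$ operations per call, where $N$ is the number of grid points.

## 4 Open Questions

We do not know whether the logarithmic factors or the factor $\epsilon^{-2}$ in Theorem 3.2 are necessary. Telha and Van Vyve (2014, Section 6) also give a constant-factor algorithm for a smaller size parameter $\bar\sigma$, using stronger oracles. We have not treated that parameter, and it would be interesting to know whether a similar rounding rule yields an approximation scheme for it.
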